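# Locally concordant sources: δ-FWER control for any lead field and sharp sensitivity limits in EEG models

Claude

*Autonomous unpublished manuscript*

## Abstract

Source imaging with magnetoencephalography (MEG) or electroencephalography (EEG) can only locate brain activity up to a spatial tolerance δ. Existing guarantees on the corresponding error rate, the δ-FWER, need conditions on the lead field that are hard to check, and they do not say how strong a source must be to be found. We assume instead that sources are *concordant*: time courses at distance at most Δ have nonnegative inner products. Given a bound on the noise, a semidefinite test then controls the δ-FWER in finite samples, for every lead field and all δ at once, without sparsity.

We then determine, under Gaussian noise of level σ and with $T$ time points, the smallest source norm that any valid procedure can detect. For EEG with enough electrodes, a smooth layered head and an analytic cortex, it has order $\sigma T^{1/4}\delta^{-2}$. For a flat periodic cortex at depth $h$, it equals

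$$\sigma\,T^{1/4}\,\delta^{-2}\exp\big((2j_0+o(1))\,h/\Delta\big)$$

as $\delta,\Delta\to0$ and $T\to\infty$, where $j_0\approx2.405$ is the first zero of the Bessel function $J_0$. The semidefinite test attains both limits.

## 1 Introduction

M/EEG source imaging estimates thousands of cortical currents from a few hundred sensors. Standard maps such as dSPM (Dale et al., 2000) and sLORETA (Pascual-Marqui, 2002) are normalized by the noise level. They do not control false detections, because activity leaks from one location to another.

The desparsified Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014) gives $p$-values in sparse regression with moderately correlated features. Chevalier et al. (2020) extended it to several time points and combined it with clustering and ensembling. Their target is the δ-FWER, the probability of a detection at distance at least δ from every true source. They describe a trade-off between sensitivity and spatial specificity, which they explore by simulation. They also point out that their assumptions are difficult to meet and to test.

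This leaves two questions. Can the δ-FWER be controlled whatever the lead field? What exactly is the trade-off? We address both starting from a remark in their appendix, which considers sources that share their sign within a cluster. With several time points this condition has a weaker form, concordance, which is *linear* in the Gram matrix of the sources. The absence of activity in a region then becomes a convex hypothesis.

Our first contribution is a semidefinite test of this hypothesis. For concordant sources and a calibrated noise bound, it controls the δ-FWER for any design and any mix of sensor types.

Our second contribution concerns folded cortices in smooth layered heads, observed with enough EEG electrodes. The test locates separated focal patches, at tolerances that can be far below Δ. Under Gaussian noise it detects a point source of norm $C\sigma T^{1/4}\delta^{-2}$. No valid procedure improves this order, under a condition that holds for analytic cortices.

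Our third contribution is the dependence on Δ for a flat periodic cortex. The exponent $2j_0h/\Delta$ is exact when $T\to\infty$. The upper bound rests on an Ingham inequality without separation. The lower bound hides an arbitrary source pattern under a concordant field that the sensors barely see.

## 2 Theoretical Background

This section gives the model, the criteria used to compare procedures, and the test. Proofs are in Appendix A and related work is discussed in Appendix B.

### 2.1 Model and notation

Let Θ be a set of $p$ locations, the *mesh*, with a distance $d$. We observe

$$\mathbf Y=\mathbf X\mathbf B+\mathbf E,$$

where $\mathbf X\in\mathbb R^{n\times p}$ has columns $\ell(x)$, $x\in\Theta$, and $\mathbf B\in\mathbb R^{p\times T}$ has rows $\mathbf B_x$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\mathbf B\|_{2,1}=\sum_x\|\mathbf B_x\|$, and $\mathrm{Supp}(\mathbf B)$ is the set of nonzero rows. We write $\mathbf S=\mathbf X\mathbf B\mathbf B^\top\mathbf X^\top$.

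Fix $\Delta>0$. A matrix with rows indexed by Θ, and any number of columns, is **concordant** if

$$\langle\mathbf B_x,\mathbf B_y\rangle\ge0\quad\text{whenever }d(x,y)\le\Delta .$$

This allows any number of active locations, with unknown signs. It holds if nearby time courses are orthogonal, or if they agree in sign at each instant. Distant sources are unconstrained.

Some results use the following noise model.

**(G)** The vector $\mathrm{vec}(\mathbf E)$ is centered Gaussian, and its covariance has eigenvalues in $[c_0\sigma^2,\sigma^2]$. An independent copy $\mathbf E'$, a baseline window, is observed.

This covers autoregressive noise and heterogeneous sensors. The constant $c_0>0$ and the level $\alpha\in(0,1/2)$ are fixed throughout.

### 2.2 Metrics for statistical inference

A procedure selects a subset of Θ. It is **valid** at tolerance δ if, for every concordant $\mathbf B$,

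$$\mathbb P\big(\text{some selected }\theta\text{ has }d(\theta,\mathrm{Supp}(\mathbf B))\ge\delta\big)\le\alpha .$$

To measure sensitivity, let ℓ be defined on a cortical surface Γ and let $\theta\in\Gamma$. Call $A$ *detectable* if every finite mesh $\Theta\subset\Gamma$ containing θ admits a valid procedure with the following property: it selects θ with probability at least $1-\alpha$ whenever $\mathrm{Supp}(\mathbf B)=\{\theta\}$ and $\|\mathbf B_\theta\|\ge A$. The **critical amplitude** $A^*$ is the infimum of the detectable $A$. Procedures in this definition may know θ and the noise law, and may take any time to compute.

### 2.3 Classical solutions

The guarantee of Chevalier et al. (2020) needs a restricted eigenvalue property for the clustered design and a compression error below the noise level. It also neglects a remainder term. Chevalier et al. (2022) treat Gaussian random designs. They assume that nearby coefficients share their sign, together with conditions on the correlations within and between clusters. In both papers the tolerance is the largest cluster diameter, and the theory concerns false detections only.

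### 2.4 The concordance test

For positive semidefinite matrices, the Bures distance is given by

$$\beta(\mathbf S_1,\mathbf S_2)^2=\min\left\{\mathrm{Tr}(\mathbf S_1+\mathbf S_2-2\mathbf K):\begin{pmatrix}\mathbf S_1&\mathbf K\\ \mathbf K^\top&\mathbf S_2\end{pmatrix}\succeq0\right\}.$$

It is a metric. For $\mathbf U,\mathbf V$ of the same shape, $\beta(\mathbf U\mathbf U^\top,\mathbf V\mathbf V^\top)$ is the minimum of $\|\mathbf U-\mathbf V\mathbf O\|$ over orthogonal $\mathbf O$ (see Bhatia et al., 2019). For a region $R\subset\Theta$, define

$$\mathrm{gap}_R(\mathbf S)=\inf\big\{\beta(\mathbf S,\mathbf X\mathbf C\mathbf X^\top):\ \mathbf C\succeq0,\ \ \mathbf C_{xy}\ge0\text{ if }d(x,y)\le\Delta,\ \ \mathbf C_{xx}=0\text{ if }x\in R\big\}.$$

Its square is the value of a semidefinite program in $(\mathbf C,\mathbf K)$.

> **Algorithm 1: concordance test**
>
> **Input:** $\mathbf X$, Δ, δ, an estimate $\hat{\mathbf S}\succeq0$ and a radius τ.
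>
> **For** $\theta\in\Theta$: set $R=\{x:d(x,\theta)<\delta\}$, and select θ if $\mathrm{gap}_R(\hat{\mathbf S})>\tau$.

Let $\mathcal E$ be the event $\beta(\hat{\mathbf S},\mathbf S)\le\tau$.

**Proposition 2.1.** *Let $\mathbf X$ be arbitrary and $\mathbf B$ concordant.*

1. *On $\mathcal E$, every region with $\mathrm{gap}_R(\hat{\mathbf S})>\tau$ meets $\mathrm{Supp}(\mathbf B)$. If $\mathbb P(\mathcal E)\ge1-\alpha$, Algorithm 1 thus controls the δ-FWER simultaneously for all δ.*
2. *On $\mathcal E$, $\mathrm{gap}_R(\mathbf S)>2\tau$ implies $\mathrm{gap}_R(\hat{\mathbf S})>\tau$.*
3. *Assume (G) and $T\ge p$. A test that has level α over the concordant sources vanishing on $R$ has power at most $\alpha+\mathrm{gap}_R(\mathbf S)/(2\sqrt{c_0}\,\sigma)$ at $\mathbf B$.*

For $T\ge p$, the gap therefore identifies exactly which regions can be certified as the noise vanishes.

If a bound $\|\mathbf B\|\le A_{\max}$ is known, one may add the constraint $\mathrm{Tr}\,\mathbf C\le A_{\max}^2$. This preserves validity and can only increase the gap. The program is then bounded, and solvable to accuracy ε in time polynomial in the input size and $\log(A_{\max}/\varepsilon)$.

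### 2.5 Noise calibration

**Proposition 2.2.** *We have $\mathbb P(\mathcal E)\ge1-\alpha$ in each of the following cases.*

1. *$\hat{\mathbf S}=\mathbf Y\mathbf Y^\top$, and τ is the largest norm among at least $1/\alpha-1$ baseline windows that are exchangeable with $\mathbf E$. The noise law is arbitrary.*
2. *(G) holds, $\hat{\mathbf S}$ is the positive part of $\mathbf Y\mathbf Y^\top-\mathbf E'\mathbf E'^\top$, and $\tau=4\sigma n^{5/4}T^{1/4}/\sqrt\alpha$.*

Under (G), we always use the second choice.

## 3 Sensitivity and spatial specificity

To describe focal activity, fix $\varrho>0$ and centers $\theta_1,\dots,\theta_r\in\Theta$ at mutual distances at least ϱ. Define the patch amplitudes and the spread by

$$a_i=\Big\|\sum_{d(x,\theta_i)<\varrho/2}\mathbf B_x\Big\|,\qquad m_2=\sum_x\min_i d(x,\theta_i)^2\,\|\mathbf B_x\| .$$

Point sources have $m_2=0$. Algorithm 1 does not know $r$, ϱ or the centers.

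### 3.1 Folded cortex

**(H)** The head is a bounded domain of $\mathbb R^3$. Finitely many nested, smooth, closed, connected surfaces, the outermost being the scalp, bound compartments of constant positive conductivity. The cortex Γ is a smooth compact oriented surface with boundary in the innermost compartment $\Omega_0$, and $\Omega_0\setminus\Gamma$ is connected. Dipoles are normal to Γ, and $d$ is bi-Lipschitz equivalent to the Euclidean distance. The sensors are the first $n$ electrodes of a sequence that is dense in an open part of the scalp, with a common reference.

The connectedness condition corresponds to removing the medial wall from each hemisphere. The lower bound uses one more assumption.

**(U)** The point θ is interior to Γ. Any linear combination of $\ell_1,\dots,\ell_n$ that vanishes on $\{x:d(x,\theta)>2\Delta\}$ vanishes on Γ.

Lead fields are analytic on an analytic cortex. The second part of (U) therefore holds if Γ is analytic and each of its components has a point farther than $2\Delta$ from θ.

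**Theorem 3.1.** *Assume (H) and fix $\Delta,\varrho>0$. There are $n_0$ and $C$, depending only on the head model, the electrode sequence, Δ and ϱ, such that the following holds for $n\ge n_0$.*

1. *For every mesh, every $T$, every concordant $\mathbf B$ and every $\delta\in(0,1]$, Algorithm 1 selects on $\mathcal E$ each center with*
$$a_i\,\delta^2>C(\tau+m_2).$$
2. *Assume also (G) and (U), and fix $n$. There are $c_1,c_2,\delta_0>0$ such that, for all $T\ge1$, $\sigma>0$ and $\delta\le\delta_0$,*
$$c_1\,\sigma T^{1/4}\delta^{-2}\le A^*\le c_2\,\sigma T^{1/4}\delta^{-2}.$$
*Algorithm 1 attains the upper bound.*

The constants do not depend on $p$ or on the number of active dipoles. Part 1 remains true when other sensors, such as MEG channels, are added to the electrodes.

### 3.2 Flat cortex

**(F)** The cortex is the torus $\Gamma=(\mathbb R/\mathbb Z)^2$, at a fixed depth $h>0$ below a flat scalp. The electrodes $s_i$ form a regular $N_e\times N_e$ grid, with $2/\Delta\le N_e\le K_0/\Delta$ for a fixed $K_0$. The lead field is

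$$\ell_i(x)=\sum_{k\in\mathbb Z^2}e^{-2\pi h|k|}\,e^{2\pi\mathrm i\,k\cdot(s_i-x)} .$$

This Poisson kernel is the scalp potential of a normal dipole in a periodic homogeneous half-space, measured against a deep reference.

**Theorem 3.2.** *Assume (F) and (G). Let $\Delta\to0$ and $\delta\to0$ at any relative speed, let $T$ vary freely, and define $\kappa^*$ by*

$$A^*=\sigma\,T^{1/4}\,\delta^{-2}\,e^{\kappa^*h/\Delta}.$$

1. *We have $\limsup\kappa^*\le2j_0\approx4.81$, and Algorithm 1 achieves this bound.*
2. *If $T\to\infty$, however slowly, then $\kappa^*\to2j_0$.*
3. *If $\log(1/\delta)=o(1/\Delta)$, then $\liminf\kappa^*\ge\pi\sqrt2\approx4.44$ for any $T$, including $T=1$.*

In the regime of part 3, the exponent of the test is thus within 9% of the best possible one, even for a single time point. The same exponent suffices when other sources are present.

**Proposition 3.3.** *Assume (F), and fix $\varrho,\varepsilon,K>0$. For Δ small enough, every mesh and every concordant $\mathbf B$, Algorithm 1 selects on $\mathcal E$:*

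1. *for $\delta\le1$, each center with $a_i\delta^2>C\Delta^{-2}\big(\tau e^{2j_0h/\Delta}+m_2\big)$, where $C=C(h,\varrho)$;*
2. *for $\Delta\log^2(1/\Delta)\le\delta\le1$, each $\theta\in\Theta$ with*
$$\Big\|\sum_{d(x,\theta)\le\Delta/2}\mathbf B_x\Big\|>\tau\,e^{(2j_0+\varepsilon)h/\Delta}+\Delta^K\|\mathbf B\|_{2,1}.$$

Part 2 does not require the activity to be sparse or focal.

### 3.3 Summary, guidelines and limitations

**Summary.** In the models above, time, tolerance and depth contribute separate factors. Halving δ multiplies the required amplitude by about four. At a fixed amplitude per time point, the source norm grows like $\sqrt T$, so the best tolerance shrinks only like $T^{-1/8}$. On a flat cortex, halving Δ squares the exponential factor.

**Guidelines.** The tolerance may be chosen after seeing the data, separately for each region. The radius Δ is a physiological assumption. The gap increases with Δ, so one can report the smallest Δ at which each discovery survives. Some assumption is unavoidable: for unrestricted sources, nothing can be certified about $R$ once the columns outside $R$ span $\mathbb R^n$.

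**Limitations.** For MEG alone we prove the results of Section 2, but not those of Section 3. The constants of Theorem 3.1 are not explicit and may be large. The exact exponent for bounded $T$ remains open. The lower bounds apply to procedures that are valid for all concordant sources, and a smaller source class could allow better sensitivity. We report no experiments, and semidefinite programs with thousands of locations are costly.

## 4 Conclusion

For concordant sources, spatial error control needs neither sparsity nor a condition on the design. A single convex test provides it. In the EEG models studied here, this test also reaches the best possible trade-off between sensitivity and spatial specificity: in order for analytic folded cortices, and with the exact exponent for a flat cortex and many time points.

## 5 Statement of broader impact

Calibrated statements about location matter in applications such as presurgical mapping. The guarantees above assume a correct forward model and concordant sources. Both would need empirical study before any clinical use.

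# Appendix

## A Proofs

We view a source matrix ν as a finitely supported vector measure and write $\nu(\varphi)=\sum_x\varphi(x)\nu_x$. The unit mass at $x$ is $\mathbb 1_x$. The constants $c,C$ may change from line to line.

### A.1 Proof of Proposition 2.1

Pad $\mathbf B$ with zero columns so that it has $\max(T,p)$ columns. The feasible matrices $\mathbf C$ are exactly the Gram matrices $\nu\nu^\top$ of concordant ν of this shape that vanish on $R$. This class is stable under $\nu\mapsto\nu\mathbf O$ for orthogonal $\mathbf O$. Hence

$$\mathrm{gap}_R(\mathbf S)=\inf\{\|\mathbf X(\nu-\mathbf B)\|:\ \nu\text{ concordant},\ \nu=0\text{ on }R\}.\tag{1}$$

The gap is zero if $R$ misses $\mathrm{Supp}(\mathbf B)$, and it is 1-Lipschitz for β. This proves parts 1 and 2.

If $T\ge p$, no padding is needed. By Pinsker's inequality, the laws of the data under ν and $\mathbf B$ satisfy

$$\mathrm{TV}\le\|\mathbf X(\nu-\mathbf B)\|/(2\sqrt{c_0}\,\sigma).\tag{2}$$

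Together with (1), this proves part 3. ∎

### A.2 Proof of Proposition 2.2

Part 1 follows from $\beta(\mathbf Y\mathbf Y^\top,\mathbf S)\le\|\mathbf E\|$ and exchangeability.

For part 2, let Π be the projector onto the row space of $\mathbf X\mathbf B$, which has rank at most $n$. Put $\mathbf S_1=\mathbf Y\Pi\mathbf Y^\top$ and $\mathbf F=\mathbf E\mathbf E^\top-\mathbf E'\mathbf E'^\top$. Then $\beta(\mathbf S_1,\mathbf S)\le\|\mathbf E\Pi\|$, and

$$\mathbf Y\mathbf Y^\top-\mathbf E'\mathbf E'^\top-\mathbf S_1=\mathbf F-\mathbf E\Pi\mathbf E^\top .$$

Taking the positive part is a contraction in Frobenius norm. By Powers and Størmer (1970), $\|\hat{\mathbf S}^{1/2}-\mathbf S_1^{1/2}\|^2$ is at most the nuclear norm of $\hat{\mathbf S}-\mathbf S_1$. Therefore

$$\beta(\hat{\mathbf S},\mathbf S)\le n^{1/4}\big(\|\mathbf F\|+\|\mathbf E\Pi\|^2\big)^{1/2}+\|\mathbf E\Pi\| .$$

Each entry of $\mathbf E\mathbf E^\top$ is a Gaussian quadratic form with variance at most $2\sigma^4T$. So $\mathbb E\|\mathbf F\|^2\le4\sigma^4n^2T$. Also $\mathbb E\|\mathbf E\Pi\|^2\le\sigma^2n^2$. By Markov's inequality, with probability at least $1-\alpha$,

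$$\|\mathbf F\|\le\sigma^2n\sqrt{8T/\alpha}\quad\text{and}\quad\|\mathbf E\Pi\|^2\le2\sigma^2n^2/\alpha .$$

The claim follows from $(\sqrt8+2)^{1/2}+\sqrt2<4$. ∎

### A.3 Three general lemmas

**Lemma A.1.** *Let ν be concordant. Then $f\nu$ is concordant for every $f\ge0$. If $|\varphi|\le\psi$ on $\mathrm{Supp}(\nu)$ and ψ is supported in a set of diameter at most Δ, then $\|\nu(\varphi)\|\le\|\nu(\psi)\|$. Here φ may be complex.*

*Proof.* The first claim is immediate. For the second, expand both squared norms. Every inner product that occurs is nonnegative, so the sums compare term by term. ∎

Regard Γ as a subset of $\mathbb R^4$, embedding the torus as a product of two circles. Let $C^2(\Gamma)$ be the space of restrictions of bounded $C^2$ functions with bounded derivatives, with the quotient norm. The number of centers is at most some $r_{\max}=r_{\max}(\Gamma,\varrho)$. Let $\mathcal P\subset C^2(\Gamma)$ consist of the polynomials of degree at most $2r_{\max}$, and set

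$$f(x)=\prod_{i\le r}|x-\theta_i|^2\in\mathcal P .$$

On Γ we have $c\min_id(x,\theta_i)^2\le f(x)\le C\min_id(x,\theta_i)^2$.

For $D=\nu-\mathbf B$ and a subspace $\mathcal F\subset C^2(\Gamma)$, let $|D|_{\mathcal F}$ be the supremum of $\|D(\varphi)\|$ over the unit ball of $\mathcal F$. Write $|D|_*$ when $\mathcal F=C^2(\Gamma)$. Finally, let

$$Q=\sup\{\|\nu(\varphi)\|:\ |\varphi|\le f\text{ on }\mathrm{Supp}(\nu)\}.$$

**Lemma A.2.** *There is $C=C(\Gamma,d,\varrho)$ such that $|D|_*\le C(|D|_{\mathcal P}+Q+m_2)$. If $\delta\le1$ and ν vanishes at distance less than δ from $\theta_i$, then also $a_i\delta^2\le C(|D|_{\mathcal P}+Q+m_2)$.*

*Proof.* The polynomial $g_i=\prod_{l\ne i}|x-\theta_l|^2$ is bounded below at $\theta_i$, and vanishes with its gradient at the other centers. Any bounded values and gradients at the centers are therefore interpolated by some $P=\sum_ig_i\cdot(\text{affine function})$ in $\mathcal P$, with bounded coefficients.

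Let $\|\varphi\|_{C^2}\le1$, and interpolate an extension of φ. Taylor's formula gives $|\varphi-P|\le Cf$. So $\|D(\varphi-P)\|\le C(Q+m_2)$, which proves the first claim.

Next let $P$ equal 1 at $\theta_i$ and 0 at the other centers, with zero gradients. It differs from the indicator of $\{d(\cdot,\theta_i)<\varrho/2\}$ by at most $Cf$. Hence $a_i\le\|\mathbf B(P)\|+Cm_2$. On $\mathrm{Supp}(\nu)$ we have $|P|\le Cf/\delta^2$. So $\|\mathbf B(P)\|\le C|D|_{\mathcal P}+CQ/\delta^2$. ∎

The next lemma is a standard mixture argument (Ingster and Suslina, 2003).

**Lemma A.3.** *Assume (G). Let $\mathbf G\in\mathbb R^{n\times m}$, with $m\le T$. Suppose that for every $\mathbf O\in\mathbb R^{m\times T}$ with orthonormal rows there is a concordant ν, vanishing at distance less than δ from θ, such that $\mathbf X\nu=\mathbf X\mathbf B+\mathbf G\mathbf O$. There is $c=c(\alpha,c_0)>0$ such that, if $\|\mathbf G\|\le c\sigma\lfloor T/m\rfloor^{1/4}$, every valid procedure selects θ under $\mathbf B$ with probability less than $1-\alpha$.*

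*Proof.* Let $J=\lfloor T/m\rfloor$ and $\mathbf O=J^{-1/2}(\epsilon_1\mathbf I_m,\dots,\epsilon_J\mathbf I_m,0)$, with independent random signs $\epsilon_j$. For white noise of variance $\sigma_0^2=c_0\sigma^2$, the $\chi^2$ divergence of the resulting mixture from the law under $\mathbf B$ is

$$\cosh\!\Big(\frac{\|\mathbf G\|^2}{J\sigma_0^2}\Big)^J-1\le\exp\!\Big(\frac{\|\mathbf G\|^4}{2J\sigma_0^4}\Big)-1 .$$

For small $c$, the total variation distance is thus below $1-2\alpha$. The noise in (G) is obtained by adding independent Gaussian noise, which cannot increase this distance. The baseline $\mathbf E'$ does not change it either. Under the mixture, θ is selected with probability at most α. ∎

### A.4 Proof of Theorem 3.1

We first prove a Runge-type approximation property.

**Lemma A.4.** *Under (H), the functions $\ell_1,\ell_2,\dots$ span a dense subspace of $C^2(\Gamma)$.*

*Proof.* Let γ be the conductivity, $V_x$ the Neumann function with pole $x\in\Omega_0$, and $s_0$ the reference electrode. Then $\ell_i=\vec n\cdot\nabla u_i$, where $u_i(x)=V_x(s_i)-V_x(s_0)$ and $\vec n$ is the normal to Γ.

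Let a continuous functional $\mathcal L$ annihilate every $\ell_i$. Define $F(\varphi)=\mathcal L(\vec n\cdot\nabla\varphi|_\Gamma)$. This is a distribution supported in Γ, with $F(1)=0$. The potential $V(s)=F(x\mapsto V_x(s))$ solves $-\mathrm{div}(\gamma\nabla V)=F$ with no flux through the scalp, and $V(s_i)=V(s_0)$ for all $i$.

Subtract this constant. Then $V$ has zero Cauchy data on an open part of the scalp. Uniqueness for the Cauchy problem and the transmission conditions show that $V$ vanishes in each shell in turn, and then on the connected set $\Omega_0\setminus\Gamma$. So $V$ is a distribution supported in Γ.

Let ρ be the signed distance to a slight extension of Γ. Suppose $V\ne0$. Since $V$ has finite order, there is a least $m\ge1$ with $\rho^mV=0$. For every smooth φ supported near Γ, the gradient of $\rho^{m+1}\varphi$ vanishes on Γ. Writing $\gamma_0$ for the conductivity of $\Omega_0$, we get

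$$0=F(\rho^{m+1}\varphi)=-\gamma_0V\big(\nabla^2(\rho^{m+1}\varphi)\big)=-\gamma_0\,m(m+1)\,V(\rho^{m-1}\varphi).$$

This contradicts the choice of $m$. Hence $V=0$ and $F=0$. It follows that $\mathcal L(\varphi|_\Gamma)=F(\rho\varphi)=0$ for all such φ, so $\mathcal L=0$. ∎

**Part 1.** Take a finite smooth partition of unity $(\chi_j)$ on Γ, whose supports have diameter at most Δ. Let $\mathcal F$ be the span of the products $\chi_jP$ with $P\in\mathcal P$. It is finite-dimensional and contains $\mathcal P$. For concordant ν, Lemma A.1 gives

$$Q\le\sum_j\|\nu(\chi_jf)\|\le C(|D|_{\mathcal F}+m_2).\tag{3}$$

Lemma A.2 then gives $|D|_*\le C_1(|D|_{\mathcal F}+m_2)$.

Apply Lemma A.4 to a basis of $\mathcal F$. There are $n_0$ and $C_2$ such that every element of the unit ball of $\mathcal F$ is within $1/(2C_1)$ of some $\sum_{i\le n_0}w_i\ell_i$ with $\|w\|\le C_2$. Thus

$$|D|_{\mathcal F}\le C_2\|\mathbf XD\|+\frac{|D|_*}{2C_1}\le C_2\|\mathbf XD\|+\tfrac12(|D|_{\mathcal F}+m_2).$$

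So $|D|_{\mathcal F}\le2C_2\|\mathbf XD\|+m_2$. If ν vanishes on $R=\{d(\cdot,\theta_i)<\delta\}$, then (3) and Lemma A.2 yield $a_i\delta^2\le C(\|\mathbf XD\|+m_2)$. No constant depends on the mesh or on the number of columns. By (1),

$$a_i\delta^2\le C(\mathrm{gap}_R(\mathbf S)+m_2),$$

and Proposition 2.1 concludes.

**Part 2.** The upper bound follows from part 1 with $r=1$ and $m_2=0$, and from Proposition 2.2.

For the lower bound, (U) provides points $y_1,\dots,y_q$, farther than $2\Delta$ from θ, whose lead fields form a basis of $\mathrm{span}\,\ell(\Gamma)$. Choose $z_+,z_-$ symmetric about θ in a chart, with $\delta\le d(z_\pm,\theta)\le C\delta<\Delta$. By Taylor's formula,

$$\ell(\theta)-\tfrac12\big(\ell(z_+)+\ell(z_-)\big)=\sum_lu_l\,\ell(y_l),\qquad|u_l|\le U:=C\delta^2 .$$

Take a mesh containing all these points, and let $\mathbf B=A\,\mathbb 1_\theta\,\mathbf b$ for a unit row vector $\mathbf b$. Given a unit row vector $\mathbf O$, let ν have rows $A\mathbf b/2$ at $z_\pm$ and $A(u_l\mathbf b+3U\mathbf O)$ at $y_l$.

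The inner products among the rows at the $y_l$ are at least $A^2U^2(9-6-1)>0$. The $y_l$ are farther than Δ from $z_\pm$. So ν is concordant. Moreover $\mathbf X\nu=\mathbf X\mathbf B+\mathbf G\mathbf O$, where $\mathbf G=3AU\sum_l\ell(y_l)$ has norm at most $CA\delta^2$. Lemma A.3 with $m=1$ gives $A^*\ge c_1\sigma T^{1/4}\delta^{-2}$. ∎

### A.5 Proof of Proposition 3.3 and of Theorem 3.2, part 1

On the torus, write $\hat\nu(k)=\sum_xe^{-2\pi\mathrm ik\cdot x}\nu_x$ and $\|\nu\|_L=\max_{|k|\le L}\|\hat\nu(k)\|$. Set $\lambda=2j_0/\Delta$ and $L_0=\sqrt{1+\lambda^2}/(2\pi)$.

**Lemma A.5 (Ingham inequality without separation).** *If $\Delta<1/2$, ν is concordant and $|\varphi|\le1$ on $\mathrm{Supp}(\nu)$, then $\|\nu(\varphi)\|\le C\Delta^{-2}\|\nu\|_{L_0}$, with $C$ absolute.*

*Proof.* Let $u(x)=J_0(\lambda|x|)$ for $|x|\le\Delta/2$, and $u=0$ elsewhere. Then $u\ge0$, and $\mu=(\nabla^2+\lambda^2)u$ is a positive multiple of arc length on the circle $|x|=\Delta/2$.

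The function $W=u*u+u*\mu$ is continuous, nonnegative and supported in $|x|\le\Delta$. By scaling, $W\ge u*u\ge c\Delta^2$ on $|x|\le\Delta/2$. Its Fourier coefficients are

$$\hat W(k)=(1+\lambda^2-4\pi^2|k|^2)\,\hat u(k)^2 .$$

They are nonpositive for $|k|>L_0$. They are also $O(|k|^{-3})$, because $\hat\mu(k)=O(|k|^{-1/2})$. By Parseval's identity,

$$\sum_{x,y}W(x-y)\langle\nu_x,\nu_y\rangle=\sum_k\hat W(k)\|\hat\nu(k)\|^2\le(1+\lambda^2)\|u\|_{L^2}^2\|\nu\|_{L_0}^2\le C\|\nu\|_{L_0}^2 .$$

By concordance, every term on the left is nonnegative. Partition the torus into $O(\Delta^{-2})$ cells $I$ of diameter at most $\Delta/2$. Keeping only the pairs within a cell gives

$$\sum_I\Big\|\sum_{x\in I}\nu_x\Big\|^2\le C\Delta^{-2}\|\nu\|_{L_0}^2 .$$

Apply Lemma A.1 on each cell, and then the Cauchy–Schwarz inequality. ∎

We also need to control aliasing. The normalized discrete Fourier coefficient of $\mathbf XD$ at $k$ is $e^{-2\pi h|k|}\hat D(k)$, plus the corresponding terms, up to phases, at the other $k'\equiv k\pmod{N_e}$. If $|k|\le L\le0.8/\Delta$, these satisfy $|k'|\ge1.2/\Delta$. For small Δ it follows that

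$$\|D\|_L\le e^{2\pi hL}\|\mathbf XD\|+e^{-2h/\Delta}\sup_{k}\frac{\|\hat D(k)\|}{(1+|k|)^2}.\tag{4}$$

Since $j_0/\pi<0.77$, this applies to any $L=L_0+o(1/\Delta)$.

In both parts below, ν is concordant and vanishes at distance less than δ from the tested location, and $D=\nu-\mathbf B$.

**Part 1.** Let $L=L_0+2r_{\max}$. Elements of $\mathcal P$ are trigonometric polynomials with frequencies $|k|\le2r_{\max}$, so $|D|_{\mathcal P}\le C\|D\|_L$. Lemma A.5, applied to $f\nu$, gives

$$Q\le C\Delta^{-2}\|f\nu\|_{L_0}\le C\Delta^{-2}(\|D\|_L+m_2).$$

By Lemma A.2, both $|D|_*$ and $a_i\delta^2$ are at most $C\Delta^{-2}(\|D\|_L+m_2)$. The supremum in (4) is at most $C|D|_*$. So for small Δ we have $\|D\|_L\le2e^{2\pi hL}\|\mathbf XD\|+m_2$. Since $2\pi L=2j_0/\Delta+O(1)$,

$$a_i\delta^2\le C\Delta^{-2}\big(e^{2j_0h/\Delta}\|\mathbf XD\|+m_2\big).$$

Conclude by (1) and Proposition 2.1.

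Under (F) and (G), τ is at most $\sigma T^{1/4}$ times a polynomial in $1/\Delta$. Taking $r=1$ and $m_2=0$ proves part 1 of Theorem 3.2.

**Part 2.** Let $q=\lceil2/\delta\rceil$ and $w=\lceil\log^{3/2}(1/\Delta)\rceil$. In coordinates centered at θ, define

$$g(x)=\prod_{j=1}^2\Big(\frac{\sin\pi qx_j}{q\sin\pi x_j}\Big)^{2w}.$$

The moduli of its Fourier coefficients sum to 1, and its frequencies are at most $\sqrt2\,qw=o(1/\Delta)$. Hence $g\ge1/2$ on $|x|\le\Delta/2$. On $|x|\ge\delta$, one coordinate has $q|\sin\pi x_j|\ge2\sqrt2$, so $g\le8^{-w}$.

Let $L=L_0+\sqrt2\,qw$, and let $a$ be the local amplitude in the statement. Apply Lemma A.5 to $g\mathbf B$, and then to ν:

$$a\le C\Delta^{-2}\|g\mathbf B\|_{L_0}\le C\Delta^{-2}\big(\|D\|_L+\|g\nu\|_{L_0}\big)\le C\Delta^{-2}\|D\|_L+C\Delta^{-4}8^{-w}\|\nu\|_{L_0}.$$

We have $\|\nu\|_{L_0}\le\|\mathbf B\|_{2,1}+\|D\|_L$. By Lemma A.5 again, every $\|\hat D(k)\|$ is at most $C\Delta^{-2}(\|\mathbf B\|_{2,1}+\|D\|_L)$. So (4) gives

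$$\|D\|_L\le2e^{2\pi hL}\|\mathbf XD\|+e^{-h/\Delta}\|\mathbf B\|_{2,1}.$$

The factor $8^{-w}$ decays faster than any power of Δ. For small Δ we obtain

$$a\le\tfrac12e^{(2j_0+\varepsilon)h/\Delta}\|\mathbf XD\|+\Delta^K\|\mathbf B\|_{2,1}.$$

Conclude by (1) and Proposition 2.1. ∎

### A.6 Proof of Theorem 3.2, parts 2 and 3

**Lemma A.6.** *For every $\kappa\in(0,2j_0)$ there are $\xi_1,\dots,\xi_m\in\mathbb R^2$ with $|\xi_l|>\kappa$, and positive weights $w_l$ with sum 1, such that $\sum_lw_l\cos(\xi_l\cdot x)>0$ for all $|x|\le1$.*

*Proof.* Suppose not. By the Hahn–Banach theorem, there is a probability measure μ on the closed unit disc with $\int\cos(\xi\cdot x)\,d\mu\le0$ for all $|\xi|>\kappa$. After averaging over rotations, μ is radial.

Fix $b_0\in(1,2j_0/\kappa)$. Let $v=\mu*\zeta*\zeta$, where ζ is a smooth radial probability density, concentrated enough that $v$ is supported in $|x|\le b_0$. The function $F(t)=\int v(x)e^{-\mathrm itx_1}dx$ is even, entire of exponential type at most $b_0$, and rapidly decreasing. It satisfies $F(0)=1$, and $F\le0$ on $(\kappa,\infty)$.

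We use the Gauss–Bessel quadrature (Gorbachev et al., 2019, Lemma 2.1). For an even entire $F$ of type at most $b$, with $tF(t)$ integrable, it states that

$$(b/2)^2\int_0^\infty tF(t)\,dt=\sum_{k\ge1}\gamma_kF(2z_k/b),$$

where $\gamma_k>0$ and $z_1=j_0<z_2<\cdots$ are the positive zeros of $J_0$.

Take any $b\in[b_0,2j_0/\kappa)$. The left side is a positive multiple of $v(0)\ge0$, while every term on the right is nonpositive. So $F(2j_0/b)=0$ for all such $b$. By analyticity $F\equiv0$, a contradiction. ∎

**Notation and lattice tools.** Translate so that $\theta=0$, and let $\mathbf B=A\,\mathbb 1_0\,\mathbf b$ with $\|\mathbf b\|=1$. Write $\lesssim$ for an inequality up to a factor $e^{o(1/\Delta)}$. By the definition of ℓ, for $L=O(1/\Delta)$,

$$\hat\nu(k)=0\ \text{ for }|k|\le L\quad\text{and}\quad\|\hat\nu(k)\|\le t(1+|k|)^2\ \text{ for all }k\quad\Longrightarrow\quad\|\mathbf X\nu\|\lesssim t\,e^{-2\pi hL}.\tag{5}$$

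Let $N$ be even and of order $1/\Delta$, and let $M=o(N)$. Let $\Lambda=(N^{-1}\mathbb Z/\mathbb Z)^2$. The *hole* $H\subset\Lambda$ consists of the points with both coordinates in $\{-M,\dots,M\}/N$. Put

$$P(t)=\prod_{|i|\le M}\sin\pi(t-i/N),\qquad\omega=\frac{(2M+1)!}{N^{2M+1}} .$$

Since $M=o(N)$, we have $1/\omega\lesssim1$.

Among distinct nonzero residues $s$ modulo $N$, the $j$-th smallest value of $|\sin(\pi s/N)|$ is at least $j/N$. A product of at most $2M+1$ such values is therefore at least ω. In particular, $|P|\ge\omega$ at the points of $N^{-1}\mathbb Z$ where $P$ does not vanish.

For $|i|\le M$, let $P_i$ be $P$ without its $i$-th factor. It is a trigonometric polynomial of degree $M$. On $N^{-1}\mathbb Z/\mathbb Z$, define $v_i(t)=(-1)^{Nt-i}P_i(t)/P_i(i/N)$. The alternating sign shifts all frequencies by $N/2$, so

$$|v_i|\le1/\omega,\qquad v_i(i'/N)=1_{\{i=i'\}}\ \text{ for }|i'|\le M,\qquad\hat v_i(k)=0\ \text{ for }|k|<N/2-M.\tag{6}$$

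**Part 2.** Fix $\kappa\in(0,2j_0)$ and take $(\xi_l,w_l)_{l\le m}$ from Lemma A.6. Let $2\eta\in(0,1]$ be the minimum of the cosine sum on the unit disc, and let $K=\max(K_0,\max_l|\xi_l|)$. Let $N$ be the least even integer with $N\ge4K/\Delta$, and let $M=\lceil N(\delta+\Delta)\rceil$. The mesh is $\Lambda\cup\{z,-z\}$, where $z=(\delta,0)$.

*Step 1: a nearly silent concordant field.* Let $k_l\in\mathbb Z^2$ be a nearest point to $\xi_l/(2\pi\Delta)$. For small Δ we have $\kappa/(2\pi\Delta)\le|k_l|\le N/4$. Define the unit row vectors

$$\Phi(x)=\big(\sqrt{w_l}\cos2\pi k_l\cdot x,\ \sqrt{w_l}\sin2\pi k_l\cdot x\big)_{l\le m}\in\mathbb R^{2m}.$$

If $d(x,y)\le\Delta$, then $\langle\Phi(x),\Phi(y)\rangle\ge2\eta-O(\Delta)\ge\eta$.

Let $q(x)=P(x_1)^2+P(x_2)^2$. It vanishes on $H$, and $\omega^2\le q\le2$ on $\Lambda\setminus H$. Let $Z$ have rows $q(x)\Phi(x)$ for $x\in\Lambda$.

The frequencies of $q\Phi$ have modulus between $\kappa/(2\pi\Delta)-2M-1$ and $N/2$. None of them is congruent modulo $N$ to a $k$ with $|k|\le\kappa/(2\pi\Delta)-2M-2$. So $\hat Z$ vanishes at those $k$, and (5) gives

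$$\|\mathbf XZ\|\lesssim e^{-\kappa h/\Delta}.\tag{7}$$

*Step 2: prescribing low frequencies from outside the hole.* Given scalars $(c_k)_{|k|\le N/4}$, define on Λ

$$u_0(x)=N^{-2}\sum_kc_ke^{2\pi\mathrm ik\cdot x},\qquad u(x)=u_0(x)-\sum_{y\in H}u_0(y)\,v_{Ny_1}(x_1)\,1_{\{x_2=y_2\}} .$$

By (6), $u$ vanishes on $H$, satisfies $\hat u(k)=c_k$ for $|k|\le N/4$, and has $\|u\|_\infty\lesssim\max_k|c_k|$. It is real if $c_{-k}=\bar c_k$.

*Step 3: prescribing the sensor values.* We claim that every $\mathbf y\in\mathbb R^n$ equals $\mathbf Xu$ for some real $u$ on $\Lambda\setminus H$ with $\|u\|_\infty\lesssim e^{\sqrt2\pi hN_e}\|\mathbf y\|$.

By the discrete Fourier transform, $\mathbf y_i=\sum_k\tilde y_ke^{2\pi\mathrm ik\cdot s_i}$, with $|k|\le N_e/\sqrt2$ and $|\tilde y_k|\le\|\mathbf y\|$. Apply Step 2 with $c_k=e^{2\pi h|k|}\tilde y_k$ at these frequencies and $c_k=0$ at the others, and take the real part. The resulting $u$ has the required size. The error $\mathbf Xu-\mathbf y$ comes only from frequencies above $N/4$, so

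$$\|\mathbf Xu-\mathbf y\|\lesssim e^{\sqrt2\pi hN_e-\pi hN/2}\|\mathbf y\| .$$

Since $N_e\le N/4$, the error is at most $\|\mathbf y\|/2$ for small Δ. Repeating the construction on the residual and summing the geometric series proves the claim.

*Step 4: moving the source.* Let $\vartheta=\mathbb 1_0-\frac12(\mathbb 1_z+\mathbb 1_{-z})$, so that $0\le\hat\vartheta(k)\le2\pi^2\delta^2|k|^2$. Step 2 with $c_k=\hat\vartheta(k)$ gives $u_1$ with $\|u_1\|_\infty\lesssim\delta^2$. By (5),

$$\|\mathbf X(\vartheta-u_1)\|\lesssim\delta^2e^{-\pi hN/2}.$$

Correct this residual by Step 3. We obtain a real $u$ on $\Lambda\setminus H$, and a number $U>0$, such that

$$\mathbf Xu=\mathbf X\vartheta,\qquad\|u\|_\infty\le U\lesssim\delta^2 .$$

*Step 5: restoring concordance.* Since $T\to\infty$, we may assume $T\ge2m$. Let $t=3U/(\eta\omega^2)$, so that $t\lesssim\delta^2$. For $\mathbf O\in\mathbb R^{2m\times T}$ with orthonormal rows, set

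$$\nu=A\Big[\big(\tfrac12(\mathbb 1_z+\mathbb 1_{-z})+u\big)\,\mathbf b+t\,Z\mathbf O\Big].$$

At $x\in\Lambda\setminus H$, the row of ν is a positive multiple of $\Phi(x)\mathbf O+\mathbf e_x$, where $\|\mathbf e_x\|\le\eta/3$. Two such vectors at distance at most Δ have inner product at least $\eta-2\eta/3-\eta^2/9>0$. The rows at $\pm z$ are equal, and they lie farther than Δ from $\Lambda\setminus H$. So ν is concordant, and it vanishes at distance less than δ from 0.

Finally, $\mathbf X\nu=\mathbf X\mathbf B+\mathbf G\mathbf O$ with $\mathbf G=At\,\mathbf XZ$. By (7), $\|\mathbf G\|\lesssim A\delta^2e^{-\kappa h/\Delta}$. Since $m$ is fixed, Lemma A.3 gives

$$A^*\gtrsim\sigma T^{1/4}\delta^{-2}e^{\kappa h/\Delta}.$$

This holds for every $\kappa<2j_0$. With part 1, it proves $\kappa^*\to2j_0$.

**Part 3.** By part 2 and passage to subsequences, it suffices to treat bounded $T$. Let $N$ be the largest even integer strictly below $1/\Delta$, let $M=\lceil N\delta\rceil$, and use the mesh Λ. Distinct points of Λ are more than Δ apart, so every source on Λ is concordant.

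Set $Z(x)=v_0(x_1)v_0(x_2)$ and $\nu=A(\mathbb 1_0-Z)\mathbf b$. By (6), ν vanishes on $H$. If $|k|<\sqrt2(N/2-M)$, one coordinate of $k$ has modulus below $N/2-M$, so $\hat Z(k)=0$. By (5),

$$\|\mathbf X(\nu-\mathbf B)\|\lesssim A\,e^{-\pi\sqrt2\,h/\Delta}.$$

Inequality (2) gives $A^*\gtrsim\sigma e^{\pi\sqrt2\,h/\Delta}$. In this regime $T^{1/4}\delta^{-2}\lesssim1$, which completes the proof. ∎

## B Related Work

- **Inference without design conditions.** The group bound of Meinshausen (2015) is valid for every design and all groups at once. Its target is the basis pursuit solution, which equals the physical source only under a further condition. Our target is the source itself. Rejecting a hypothesis when it is incompatible with a confidence set for the noiseless data is a classical principle (Stark, 1992).

- **Sign conditions.** Local sign agreement appears in Chevalier et al. (2020) and is Assumption 2.2 of Chevalier et al. (2022). There it serves to preserve signs under clustering. Here its multi-task relaxation replaces the conditions on the design, and the tolerance is no longer tied to a cluster size.

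- **Super-resolution.** Nonnegative polynomials that vanish at the sources are a standard tool for positive measures (Morgenshtern and Candès, 2016). Second-order expansions like that of Lemma A.2 appear in Candès and Fernandez-Granda (2013). Splitting one source into two underlies the resolution bounds of Kulaitis et al. (2021). Our null hypothesis contains dense vector measures with unknown signs.

- **Ingham inequalities.** The function $W$ in Lemma A.5 is the classical one used for separated nodes (Komornik and Loreti, 2005). It is closely related to Yudin's extremal function for Logan's problem. Lemma A.6 is a dual form of Gorbachev's solution of that problem, and its proof follows the same quadrature argument (see Gorbachev et al., 2019). For separated scalar sources, Chen and Moitra (2021) obtain an upper bound with the constant $2j_0$, and a smaller lower bound from an alternating lattice. Our construction for bounded $T$ is of that kind. The new points here are that concordance can replace separation at no cost in the constant, and that the constant then becomes an exact statistical threshold as $T\to\infty$.
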